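# Sparse Representation Classification via Screening: A Sharp Threshold for Equivalence with ℓ1 Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening was proposed as a cheap substitute for the ℓ1 minimization step of the sparse representation classifier (SRC). We determine how many training observations screening must keep in order to lose nothing. For spherically symmetric data in dimension $m$, the $(e+o(1))\,m\,e^{2\sqrt{\log m}}$ observations most correlated with the testing observation support the ℓ1 solution at every tolerance simultaneously, however large the training set is. The bound is sharp, including the constant $e$. In the large-sample limit the same threshold holds for latent subspace mixtures with arbitrary densities, with $m$ replaced by the subspace dimension. For stochastic blockmodels with $m$ reference vertices and polynomially many training vertices, a centered and weighted screen of size $m^{1+o(1)}$ suffices. None of the results assumes that the testing observation has a sparse representation.

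## 1. Introduction

SRC (Wright et al., 2009) writes a testing observation as a combination of training observations with least ℓ1 norm, and reports the class that explains it best. Chen et al. (2016) carried the method over to vertex classification. Nearly all of its cost lies in the ℓ1 step. Shen et al. (2019; 2020) therefore replaced that step by screening, which keeps the training observations most correlated with the testing observation. They found similar accuracy at a fraction of the run time.

Whether screening actually retains the observations that ℓ1 minimization selects was left open. The equivalence theorem of Shen et al. (2020) compares two decision rules applied to a given representation. For the selection step, both papers refer to the theory of marginal regression (Fan & Lv, 2008; Genovese et al., 2012). That theory needs a response generated by a few columns with large coefficients. In classification the testing observation is a fresh draw, and its exact representation typically has $m$ small nonzero coefficients. Safe screening tests (El Ghaoui et al., 2012; Xiang et al., 2017) never discard a needed column, but they may keep every column when the tolerance is small.

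The closest quantitative work concerns the norms of ℓ1 solutions. Wang et al. (2022) obtained tight bounds for Gaussian basis pursuit with up to $\exp(cm^{1/5})$ columns. The constant 2 in our Lemma 2 matches the second-order term in their bound on the optimal value. Kur & Pathak (2026) studied the same estimator through Fleury's (2012) law for a facet of a Gaussian polytope. Bakhshi et al. (2024) found the first-order value of a subgaussian linear program by perturbing its cost vector. To our knowledge, no earlier work determines how far down the screening order the support extends.

This paper answers that question.

- For spherical data we find the exact asymptotic screening level at each tolerance, with no upper limit on the sample size.
- We show that a single screen of the same size contains the whole regularization path.
- We extend the threshold to latent subspace mixtures with arbitrary densities, and prove a nearly linear bound for stochastic blockmodels with no angle condition.

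## 2. Background and Definitions

The training data are unit vectors $\mathcal X=[x_1,\dots,x_n]\in\mathbb R^{m\times n}$ with labels $y_1,\dots,y_n\in[K]$, and the testing observation is a unit vector $x$. We assume $n>m\ge3$ and write $\|\cdot\|$ for the Euclidean norm.

### Sparse Representation Classification by ℓ1

For a tolerance $\epsilon\in[0,1)$, SRC solves

$$\min\|\beta\|_1\quad\text{subject to}\quad\|x-\mathcal X\beta\|\le\epsilon. \tag{1}$$

It returns the class $y$ that minimizes $\|x-\sum_{j:y_j=y}\beta_jx_j\|$. As $\epsilon$ varies, the solutions trace out the lasso path.

**Definition (Screening Level).** Order the training observations by decreasing $|\langle x_j,x\rangle|$, as in Shen et al. (2020). Let $R_\epsilon$ be the least $s$ such that every solution of (1) is supported on the first $s$ observations. Let $R_*=\sup_{0\le\epsilon<1}R_\epsilon$.

### Data Models

**Definition (Spherical Model).** The vectors $x,x_1,\dots,x_n$ are independent and uniform on the unit sphere. Every spherically symmetric law takes this form after normalization.

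**Definition (Latent Subspace Mixture Model).** The vectors are independent draws from a finite mixture. Each component has a density on the unit sphere of a subspace of dimension at least 3, and none of these subspaces contains another.

Labels are unrestricted in both models, so several classes may share a subspace. The second model includes every density on the full sphere.

**Definition (Stochastic Blockmodel with Reference Vertices).** Fix positive class priors and $V\in(0,1)^{K\times K}$. Draw independent labels $l_1,\dots,l_m$ for $m$ reference vertices, $y_1,\dots,y_n$ for the training vertices, and $y_0$ for the testing vertex. Only $y_0$ is unobserved. Given the labels, the adjacency vectors $A_0,\dots,A_n\in\{0,1\}^m$ have independent entries $A_j(i)\sim\mathrm{Bernoulli}(V(y_j,l_i))$. Set $x_j=A_j/\|A_j\|$ and $x=A_0/\|A_0\|$.

## 3. Main Results

### 3.1 SRC via Screening and ℓ1 Minimization

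Algorithm 1 keeps the screening step of Shen et al. It solves (1) on the retained observations, where they use least squares.

> **Algorithm 1.** Screened SRC
>
> **Input:** The training data and labels, $x$, a tolerance $\epsilon$, and a level $s$.
>
> **Screening:** Keep the $s$ observations with the largest $|\langle x_j,x\rangle|$.
>
> **ℓ1 Minimization:** Solve (1) using only these observations.
>
> **Classification:** Output the class with the smallest class-wise residual.

When $s\ge R_\epsilon$, the screened and full problems have the same solutions, so the two classifiers agree for every labeling. The only cost that depends on $n$ is the $O(mn+n\log n)$ cost of screening.

### 3.2 Equivalence Under the Spherical Model

Here the solution of (1) is almost surely unique, and we denote its support by $S_\epsilon$. The tolerance may depend on $m$. Put

$$a=1-\epsilon,\qquad k=am,\qquad \ell=\sqrt{a\log k},\qquad L=\log(n/k).$$

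**Theorem 1.** *Under the spherical model, suppose $k\to\infty$, $n/m\to\infty$ and $L\ge2\ell$. Then $|S_\epsilon|/k\to1$ in probability, and*

$$\log\frac{R_\epsilon}{k}=2\ell+a-\frac{\ell^2}{L}+o_P\Big(1+\frac{\ell^2}{L}\Big). \tag{2}$$

**Theorem 2.** *Under the hypotheses of Theorem 1 with $\epsilon=0$, expansion (2) also holds with $R_*$ in place of $R_0$. Consequently, for every sequence $n=n(m)$ with $m\to\infty$,*

$$R_*\le(e+o_P(1))\,m\,e^{2\sqrt{\log m}},$$

*and equality holds when $\log n/\log m\to\infty$.*

For example, if $n=m^{1+\chi}$ with $\chi>0$ fixed, both $R_0$ and $R_*$ are asymptotic to $m\exp(2\sqrt{\log m}+1-1/\chi)$. The default level $s\le m$ of Shen et al. is then too small for exact equivalence, but only by a subpolynomial factor. Theorem 1 also shows that, under its hypotheses, $R_\epsilon/|S_\epsilon|\to1$ if and only if $k=o(m/\log m)$. In that range screening by itself selects almost the same set as ℓ1 minimization.

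The mechanism is that the dual solution of (1) is nearly parallel to $x$. The small angle between them leaves a selected observation at rank about $k\exp(a-E+\sqrt{2a}\,Z)$, where $E$ is standard exponential and $Z$ is standard normal. The largest of $k$ such normal variables produces the term $2\ell$.

### 3.3 Equivalence Under the Latent Subspace Mixture Model

**Theorem 3.** *Fix a latent subspace mixture model, and condition on $x$ coming from a component of dimension $m'$. Then $R_*$ is bounded in probability as $n\to\infty$. Let $R$ be either $R_*$ or $R_\epsilon$ for a fixed $\epsilon$, and let $P'$ refer to the spherical model in $\mathbb R^{m'}$. For every $s$,*

$$\liminf_n P'(R\le s)\le\liminf_n P(R\le s)\le\limsup_n P(R\le s)\le\limsup_n P'(R\le s).$$

Thus any level $s\to\infty$ makes Algorithm 1 agree with SRC with probability tending to one. Since Theorem 2 allows $n$ to grow arbitrarily fast, the large-sample threshold is $(e+o(1))\,m'e^{2\sqrt{\log m'}}$ as $m'\to\infty$. It does not depend on the densities, the ambient dimension, or the number of classes.

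### 3.4 Equivalence Under the Stochastic Blockmodel

Adjacency vectors have nonzero means and unequal variances, so we adjust the screening direction. Let $\mu_y(i)=V(y,l_i)$, and define

$$q_y^2=\frac1m\sum_i\mu_y(i),\qquad \|\nu\|_y^2=\frac1{q_y^{2}}\sum_i\mu_y(i)(1-\mu_y(i))\nu_i^2,\qquad \|\nu\|_*=\max_y\|\nu\|_y.$$

Let $\Pi$ subtract from a vector its average on each block of reference vertices. Put

$$g=\Pi A_0/\sqrt m,\qquad \tilde x=\arg\max\{\langle g,\nu\rangle:\|\nu\|_*\le1\}.$$

By Cauchy–Schwarz, $\tilde x$ is a multiple of $g$ on each block. Finding it is therefore a convex problem in $K$ variables.

**Theorem 4.** *Under the stochastic blockmodel with reference vertices, let $m\to\infty$ with $m^{1+\chi}\le n\le m^{1/\chi}$ for a fixed $\chi>0$. Fix $\gamma>0$, and keep in each class the $m^{1+\gamma}$ vertices with the largest $|\langle A_j,\tilde x\rangle|$. With probability tending to one, (1) with $\epsilon=0$ is feasible and every solution is supported on the retained vertices.*

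The conclusion is unchanged if the $K$ multipliers that define $\tilde x$ are replaced by consistent estimates.

## 4. Conclusion

One pass of screening can reproduce ℓ1 minimization exactly, at a level nearly linear in the dimension and without any sparsity assumption. The sharp constant is proved for spherical data, and for arbitrary densities when $n\to\infty$ first. For graphs we obtain only the exponent, at zero tolerance and with fewer reference vertices than training vertices. Theorem 4 says nothing about a square adjacency matrix.

## Appendix: Proofs

The positive constants $c,C$ are absolute, except in the proof of Theorem 4, where they depend on the model and on $\chi$.

### Preliminaries

The dual of (1) maximizes $\langle x,\nu\rangle-\epsilon\|\nu\|$ over $\mathcal P=\{\nu:|\langle x_j,\nu\rangle|\le1\text{ for all }j\}$. A pair $(\beta,\nu)$ with $\nu\in\mathcal P$ is optimal exactly when

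$$x=\mathcal X\beta+\epsilon\nu/\|\nu\|,\qquad \langle x_j,\nu\rangle=\operatorname{sign}\beta_j\ \text{ whenever }\beta_j\ne0. \tag{3}$$

We say that $z$ *violates* $\nu$ if $|\langle z,\nu\rangle|>1$.

In the spherical model, almost surely the constraints active at any $\nu$ are linearly independent. By (3), $\beta$ is then unique for all $\epsilon$, and the dual solution $\nu_\epsilon$ is unique for $\epsilon>0$. For $\epsilon=0$ the support almost surely has size $m$, so $\nu_0$ is unique as well.

Let $d=m-1$. A coordinate of a uniform unit vector has density $p(z)=c_m(1-z^2)^{d/2-1}$, where $c_m\asymp\sqrt d$. For $0<z<1$ define

$$Q(z)=2\int_z^1p,\qquad t(z)=\frac{z\sqrt d}{\sqrt{1-z^2}},\qquad M(z)=\frac{2c_m(1-z^2)^{d/2}}{z\,Q(z)\,d}.$$

Differentiation gives $(MQ)'=-2p\,(1+t^{-2})$. Hence

$$1\le M\le1+t^{-2},\qquad -\frac{\partial\log Q}{\partial\log t}=z^2Md,\qquad z^2d=\frac1{d^{-1}+t^{-2}}. \tag{4}$$

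For $t\ge1$ it follows that

$$c\,t^{-1}e^{-t^2/2}\le Q\le C(1+t^2/d)^{-d/2}. \tag{5}$$

For a vector $\nu$ with $\|\nu\|>1$ at an acute angle $\alpha$ to $x$, write

$$h=1/\|\nu\|,\qquad u=h\nu,\qquad t=t(h),\qquad \sigma=t\tan\alpha.$$

A fresh observation violates $\nu$ with probability $Q(h)$.

### The Law of the Solution

For the optimal pair, let $N=|S_\epsilon|$. For $j\in S_\epsilon$ put $w_j=|\beta_j|/\|\beta\|_1$ and write $\operatorname{sign}(\beta_j)x_j=hu+\sqrt{1-h^2}\,\xi_j$, where $\xi_j$ is a unit vector in $u^\perp$. Set

$$G=ad\,\Big\|\sum_jw_j\xi_j\Big\|^2,\qquad b=h\|\beta\|_1/a.$$

By (3) and $\|x\|=1$,

$$(\epsilon+ab)^2+\frac{ab^2G}{t^2}=1,\qquad \sigma=\frac{b\sqrt{aG}}{\epsilon+ab}. \tag{6}$$

In particular $b\in(0,1]$ is a decreasing function of $G/t^2$.

Let $\Delta$ be the volume of the parallelepiped spanned by $\xi_2-\xi_1,\dots,\xi_N-\xi_1$, with $\Delta=1$ if $N=1$. For independent uniform unit vectors in $\mathbb R^d$,

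$$\mathbb E\Delta^2=N!\binom d{N-1}d^{1-N},\qquad \mathbb E\Delta^4\le N^4(\mathbb E\Delta^2)^2. \tag{7}$$

To see this, expand the exterior product as $\sum_j\pm\bigwedge_{i\ne j}\xi_i$. The terms are uncorrelated by sign symmetry. The squared norm $W$ of each term is a product of independent $\mathrm{Beta}((d-i)/2,i/2)$ variables, $0\le i\le N-2$, the first of which equals 1. So $\mathbb EW=\prod_i(1-i/d)$ and $\mathbb EW^2/(\mathbb EW)^2\le\prod_i(1+2/(d-i))\le N^2$. Now use $\mathbb E\Delta^2=N\,\mathbb EW$ and $\mathbb E\Delta^4\le N^4\,\mathbb EW^2$.

Define a reference law $P_0$ as follows. First draw $N-1\sim\mathrm{Binomial}(d,a)$. Given $N$, draw independently:

- $Q(h)\sim\mathrm{Beta}(N,n-N+1)$;
- $w$ uniformly from the simplex;
- $(\xi_j)$ from the product of uniform laws weighted by $\Delta^2/\mathbb E\Delta^2$.

The next lemma is a Blaschke–Petkantschin computation, in the manner of Miles (1971) and Fleury (2012).

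**Lemma 1.** *The joint law of $N$, $h$, $w$ and the Gram matrix of $(\xi_j)$ has the following density with respect to $P_0$:*

$$D=\frac{(bM(h))^{N-1}}{\epsilon+ab+bG/t^2}\le(bM(h))^{N-1}.$$

*Proof.* Fix $N$, with $N=m$ if $\epsilon=0$. The $2^N\binom nN$ signed supports are equally likely, so consider $U=[x_1,\dots,x_N]$ with positive signs. By (3), this is the signed support exactly when

$$x=U\beta+\epsilon\nu/\|\nu\|\quad\text{for some }\beta\in(0,\infty)^N,\ \nu\in H=\{U^T\nu=\mathbf 1\},$$

and no other observation violates $\nu$. The last requirement has conditional probability $(1-Q(h))^{n-N}$.

Write $\nu=\nu_\parallel+\nu_\perp$, where $\nu_\parallel$ is the point of $H$ in the span of $U$. The component of $x$ orthogonal to that span is $\epsilon\nu_\perp/\|\nu\|$, and it determines $\nu$. So $(\beta,\nu)\mapsto x$ is injective. Its derivative is block triangular, with Jacobian

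$$\sqrt{\det U^TU}\,(\epsilon h)^{m-N}h^2\|\nu_\parallel\|^2.$$

Put $\beta=\lambda w$, so that $\mathrm d\beta=\lambda^{N-1}\mathrm d\lambda\,\mathrm dw/(N-1)!$ with $\mathrm dw$ the uniform probability measure. For fixed $(w,\nu)$, the norm $\|x\|$ increases in $\lambda$. It equals 1 at $\lambda=ab/h$, where its derivative is $h(\epsilon+ab+bG/t^2)$. Dividing by this derivative gives surface measure on $\{\|x\|=1\}$.

The coarea formula for $\nu\mapsto U^T\nu$ gives

$$\mathbb E\int_H\Psi(U,\nu)\,\mathrm d\nu=\int_{\|\nu\|>1}(hp(h))^N\,\mathbb E\big[\sqrt{\det U^TU}\,\Psi\bigm|U^T\nu=\mathbf 1\big]\,\mathrm d\nu,$$

first for continuous compactly supported $\Psi$, and hence for all measurable $\Psi\ge0$. Under this conditioning the $\xi_j$ are independent and uniform. We have $\mathrm d\nu=h^{-m-1}\mathrm dh\,\mathrm du$, and integration over $u$ cancels the normalization of surface measure. Also $1/\|\nu_\parallel\|$ is the distance from the origin to the affine hull of the columns of $U$, so

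$$\det(U^TU)\|\nu_\parallel\|^2=(1-h^2)^{N-1}\Delta^2.$$

Collecting the factors, the law is

$$\binom nN(1-Q)^{n-N}\epsilon^{m-N}(2p)^N\Big(\frac{1-h^2}{h}\Big)^{N-1}\frac{(ab)^{N-1}\Delta^2}{(N-1)!\,(\epsilon+ab+bG/t^2)}\,\mathrm dh\,\mathrm dw\,\mathrm d\xi.$$

Substituting $2p(1-h^2)/h=QMd$, $2p\,\mathrm dh=|\mathrm dQ|$ and (7) gives $D\,\mathrm dP_0$. The denominator of $D$ is at least 1 by (6). ∎

### The Direction of the Dual Solution

Let $\eta=1/L+1/\log k$. Call $\nu$ *regular* if

$$\Big|\frac{nQ(h)}k-1\Big|\le C_0\eta\qquad\text{and}\qquad\Big|\frac{\sigma}{\sqrt{2a}}-1\Big|\le C_0\eta.$$

Here $C_0$ is a large constant. Lemma 3 below holds for any fixed $C_0$, so we may enlarge it when needed.

**Lemma 2.** *If $k\ge1$ and $n\ge Cm$, the dual solution satisfies $\mathbb E(nQ(h))^2\le Ck^2$. If $k\to\infty$ and $n/m\to\infty$, then with probability $1-O(k^{-10})$ it is regular and $|N/k-1|\le C_0\eta$.*

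*Proof.* Let $\Omega$ be the event that $\|\nu\|\le\sqrt m$ on all of $\mathcal P$. Since $Q(m^{-1/2})\ge c$, a union bound over possible vertices gives

$$P(\Omega^c)\le2^m\binom nm(1-c)^{n-m}\le e^{-c'n}.$$

On $\Omega$ we have $t\ge1$, which implies $D\le2^N$. Under $P_0$ and given $N$, the variable $-\log(1-Q(h))$ is a sum of independent exponentials with rates $n,\dots,n-N+1$. For $n\ge4m$ this gives $\mathbb E_0[e^{nQ(h)/2}\mid N]\le3^N$. Therefore

$$\mathbb E\big[e^{N+nQ(h)/2};\,t\ge1\big]\le\mathbb E_0(6e)^N\le Ce^{17k}.$$

This proves the moment bound. It also shows that the event $\Omega'=\{t\ge1,\ N+nQ(h)\le Ck\}$ fails with probability $O(e^{-ck})$. On $\Omega'$, (5) gives $t^2\ge L$ for large $L$.

Equation (6) can be written $(1-b)(1+\epsilon+ab)=b^2G/t^2$, so $b^2G/(2t^2)\le1-b\le G/t^2$. Together with (4) and the monotonicity of $b$, this gives on $\Omega'$

$$\log D\le(N-1)\Big[\frac{2-\min(G,3)}{2t^2}+\frac C{t^4}\Big]. \tag{8}$$

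Let $Y=\max\{|N/k-1|,\ |nQ(h)/k-1|,\ 2-G\}$. We claim that

$$P_0(Y\ge y)\le Ck^2e^{-cky^2}\quad(0<y\le1),\qquad P_0(G\ge2+1/\log k)=O(k^{-10}). \tag{9}$$

Chernoff bounds handle $N$, and also $Q(h)$, which is the $N$th order statistic of $n$ uniform variables. Given $N\asymp k$, write

$$G=\frac{ad}N\cdot N\|w\|^2\cdot\frac{\|\sum_jw_j\xi_j\|^2}{\|w\|^2}.$$

The middle factor equals $(N^{-1}\sum E_j^2)/(N^{-1}\sum E_j)^2$ for independent standard exponentials $E_j$. It is below $2-y$ with probability at most $2e^{-cNy^2}$, because the $E_j^2$ are nonnegative with finite variance. It exceeds $2+c/\log k$ with probability $O(k^{-10})$, by Rosenthal's inequality.

For the last factor, the map $(\xi_j)\mapsto\|\sum w_j\xi_j\|/\|w\|$ is 1-Lipschitz, with mean square 1 under the product law. By concentration on products of spheres (Ledoux, 2001), it deviates from 1 by $y$ with probability at most $Ce^{-cdy^2}$. By (7) and Cauchy–Schwarz, the weight $\Delta^2/\mathbb E\Delta^2$ turns a probability $q$ into at most $N^2\sqrt q$. This proves (9).

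Now take $C_1$ large and $C_1\eta\le y\le1$. By (8) and (9),

$$P\big(\Omega',\ y\le\min(Y,1)\le2y\big)\le Ck^2\exp\{Ck(y/L+L^{-2})-cky^2\}\le Ck^2e^{-cky^2/2}.$$

Summing over dyadic $y$ gives $P(Y\ge C_1\eta)=O(k^{-10})$. On $\Omega'\cap\{G\ge2+C_1\eta\}$, (8) gives $D\le1$, so this event also has probability $O(k^{-10})$. Outside these events $G=2+O(\eta)$ and $b=1-O(1/L)$, and (6) gives $\sigma=\sqrt{2a}\,(1+O(\eta))$. ∎

### The Rank of a Violator

Fix $\gamma\in(0,1/2)$ and put

$$s_\pm=k\exp\{2\ell+a-\ell^2/L\pm\gamma(1+\ell^2/L)\}.$$

Under the hypotheses of Theorem 1, $s_-\to\infty$ and $s_+=o(n)$. For fixed $x,\nu$ and a fresh uniform $x_0$, let

$$\pi(\nu,s)=n\,P\big(x_0\text{ violates }\nu,\ nQ(|\langle x_0,x\rangle|)>s\big).$$

**Lemma 3.** *Under the hypotheses of Theorem 1, uniformly over regular $\nu$, we have $\pi(\nu,s_+)=O((\log k)^{-4})$ and $\pi(\nu,s_-)\to\infty$.*

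*Proof.* Write $x=u\cos\alpha+v\sin\alpha$, with $v$ a unit vector in $u^\perp$. Condition on violation. By symmetry we may take $x_0=zu+\sqrt{1-z^2}\,\xi$ with $z>h$. Then $E=\log(Q(h)/Q(z))$ is standard exponential and independent of $Z=-\sqrt d\,\langle\xi,v\rangle$. With $\kappa=t(z)/t$,

$$f:=\langle x_0,x\rangle=z\cos\alpha-\sqrt{1-z^2}\,\frac{Z\sin\alpha}{\sqrt d}=z\cos\alpha\Big(1-\frac{\sigma Z}{\kappa t^2}\Big).$$

Direct substitution gives

$$\frac{1-f^2}{1-z^2}=1+\frac{\cos^2\alpha}d\Big(\kappa^2\sigma^2+2\kappa\sigma Z-\frac{\sigma^2Z^2}{t^2}\Big). \tag{10}$$

By (5), $t^2\ge(2-o(1))L$, with asymptotic equality when $L\le\sqrt d$. When $L>\sqrt d$, both $\ell^2/t^2$ and $\ell^2/L$ tend to zero. In either case $2\ell^2/t^2=\ell^2/L+o(1+\ell^2/L)$.

Let $Z_\pm=\sqrt{2\log k\pm8\log\log k}$, and consider the window

$$0\le E\le1/\log k,\qquad Z_-\le Z\le Z_+.$$

In this window, (4) and regularity give

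$$\kappa=1+O\Big(\frac1{\log k}\Big),\qquad \cos^2\alpha=1-O\Big(\frac1L\Big),\qquad \sigma Z=2\ell\Big(1+O\Big(\frac1L+\frac{\log\log k}{\log k}\Big)\Big).$$

Since $L\ge2\ell$, we have $\sigma Z/(\kappa t^2)\le1/2+o(1)$. Thus $z/3\le f\le z$ and $\log(z/f)=O((1+\ell)/L)$. By (4), both $M(z)$ and $M(f)$ tend to 1. The definition of $M$ and (10) now yield

$$\log\frac{Q(f)}{Q(z)}=\frac d2\log\frac{1-f^2}{1-z^2}+\log\frac{zM(z)}{fM(f)}=2\ell+a-\frac{\ell^2}L+o\Big(1+\frac{\ell^2}L\Big),$$

where we used $\ell/L\le L^{-1/2}(1+\ell^2/L)$. As $nQ(z)\sim k$, we get $s_-<nQ(f)<s_+$ throughout the window.

The score $f$ decreases in $Z$, and it increases in $z$ when $Z\ge0$. So whenever $Z\le Z_+$, it is at least its value at $(E,Z)=(0,Z_+)$. Hence

$$\pi(\nu,s_+)\le nQ(h)P(Z>Z_+)\le2ke^{-Z_+^2/2}=2(\log k)^{-4}.$$

The density of $Z$ at $y\in[0,Z_+]$ is at least $ce^{-y^2/2}$. The window alone therefore gives

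$$\pi(\nu,s_-)\ge\frac{ck}{\log k}\cdot\frac{e^{-Z_-^2/2}}{Z_-}\to\infty.\qquad∎$$

### Theorem 1

The claim about $|S_\epsilon|$ is part of Lemma 2. Let $I_s=\{j:nQ(|\langle x_j,x\rangle|)\le s\}$. This is an initial segment of the screening order, and its size is $\mathrm{Binomial}(n,s/n)$. So $|I_{s_\pm}|/s_\pm\to1$ in probability. Since $\gamma$ is arbitrary, it suffices to show that $S_\epsilon\subseteq I_{s_+}$ and $S_\epsilon\not\subseteq I_{s_-}$ with probability tending to one.

*Upper bound.* We use the leave-one-out argument from random sampling for linear programs (Clarkson, 1995). Let $\nu^{(j)}$ be the dual solution without $x_j$. If $x_j$ does not violate it, the reduced optimal pair satisfies (3) for the full problem, and $j\notin S_\epsilon$. Since $x_j$ is independent of $(x,\nu^{(j)})$,

$$P(S_\epsilon\not\subseteq I_{s_+})\le\sup_{\nu\text{ regular}}\pi(\nu,s_+)+\mathbb E\big[nQ(1/\|\nu^{(1)}\|);\ \nu^{(1)}\text{ not regular}\big].$$

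The first term vanishes by Lemma 3. The second is $O(k\cdot k^{-5})$, by Cauchy–Schwarz and Lemma 2 for $n-1$ observations.

*Lower bound.* Let $I=I_{s_-}$. Suppose $S_\epsilon\subseteq I$ and $\nu_\epsilon$ is regular. By (3), $\nu_\epsilon$ is then the unique dual solution of the problem restricted to $I$, and no discarded observation violates it. Given $x$, $I$ and $(x_j)_{j\in I}$, the discarded observations are independent. Each violates a given $\nu$ with probability at least $\pi(\nu,s_-)/n$. Therefore

$$P(S_\epsilon\subseteq I)\le P(\nu_\epsilon\text{ not regular})+\mathbb E\Big(1-\inf_{\nu\text{ regular}}\frac{\pi(\nu,s_-)}n\Big)^{n-|I|}\to0.\qquad∎$$

### Theorem 2

Take $a=1$ and $k=m$. Since $R_*\ge R_0$, only the upper bound needs proof. We show that the dual path is short, so that it has few more violators than its endpoint.

*Step 1: the path is monotone.* Let $\nu(r)$ be the projection of $rx$ onto $\mathcal P$. By (3), $\nu_\epsilon=\nu(\|\nu_\epsilon\|/\epsilon)$ for $\epsilon>0$. The path is bounded and has finitely many linear pieces, so it is eventually constant. Its final value maximizes $\langle x,\cdot\rangle$ over $\mathcal P$, and so equals $\nu_0$.

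Write $\nu(r)=\theta(r)x+\delta(r)$ with $\delta\perp x$, and put $\phi=r-\theta$. Denote the final values by $\theta_\infty$ and $\delta_\infty$. Let $F(rx)$ be the face containing $\nu(r)$ in its relative interior. On each piece, $\dot\nu$ is the projection of $x$ onto the directions of this face, and $rx-\nu$ is orthogonal to them. Hence

$$\dot\theta=\|\dot\nu\|^2\in[0,1],\qquad \|\dot\delta\|^2=\dot\theta\dot\phi,\qquad \langle\delta,\dot\delta\rangle=\phi\dot\theta. \tag{11}$$

Thus $\theta$, $\phi$ and $\|\delta\|$ are nondecreasing. Also $\nu(r)=rx$ for $r\le1$.

*Step 2: the path is short.* Split the path at $\phi=1/m$. By (11) and Cauchy–Schwarz,

$$\int\|\dot\delta\|\,\mathrm dr\le\sqrt{\frac{\theta_\infty-1}m}+\frac{\|\delta_\infty\|}{\sqrt2}\Big(\int_{\{\phi\ge1/m,\ \dot\theta>0\}}\frac{\dot\phi}\phi\,\mathrm dr\Big)^{1/2}.$$

If $\nu_0$ is regular, then $\|\delta_\infty\|^2=\sin^2\alpha/h^2\ge(th)^{-2}$, while $\theta_\infty-1\le1/h-1\le d\,(th)^{-2}$. So the first term is at most $\|\delta_\infty\|$.

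The range $r\le m^3$ contributes at most $4\log m$ to the last integral. On the event $\Omega$ from Lemma 2, we have $\phi\ge r/2$ for $r>m^3$. That range therefore contributes at most $2J$, where

$$J=\int_{m^3}^\infty\dim F(rx)\,\frac{\mathrm dr}r.$$

The divergence of the projection map is the dimension of the face (Tibshirani & Taylor, 2012). Fix training data in $\Omega$ and average over $x$. The divergence theorem on the ball of radius $\rho$ gives

$$\int_0^\rho r^{m-1}\,\mathbb E_x\dim F(rx)\,\mathrm dr=\rho^{m-1}\mathbb E_x\theta(\rho)\le\rho^{m-1}\sqrt m.$$

Multiplying by $m\rho^{-m-1}$ and integrating over $\rho\ge m^3$ gives $\mathbb E_xJ\le m^{-3/2}$. Thus, with probability tending to one,

$$\int\|\dot\delta\|\,\mathrm dr\le\Lambda\|\delta_\infty\|,\qquad \Lambda=C\sqrt{\log m}. \tag{12}$$

*Step 3: a short path has few violators.* Fix a regular vector $\theta_\infty x+\delta_\infty$. Consider any piecewise linear path from 0 that satisfies (12), $0\le\theta\le\theta_\infty$ and $\|\delta\|\le\|\delta_\infty\|$. Let $\xi$ be uniform on the unit sphere of $x^\perp$, let $\xi_1$ be one of its coordinates, and put $\omega=1/\log m$. We claim that for $v>0$ and $v'=(1-\omega)v$,

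$$P\Big(\sup_r|\langle\xi,\delta(r)\rangle|\ge v\|\delta_\infty\|\Big)\le\frac{C\Lambda}\omega P(|\xi_1|>v'). \tag{13}$$

On the event on the left,

$$\omega v\|\delta_\infty\|\le\int\mathbf 1\{|\langle\xi,\delta\rangle|>v'\|\delta_\infty\|\}\,|\langle\xi,\dot\delta\rangle|\,\mathrm dr.$$

Each indicator has mean at most $P(|\xi_1|>v')$. By rearrangement, the integral has mean at most $\Lambda\|\delta_\infty\|\,\mathbb E[|\xi_1|;|\xi_1|>v']$. The density of $|\xi_1|$ is log-concave, so its mean excess over $v'$ is at most $\mathbb E|\xi_1|\le d^{-1/2}$. Markov's inequality proves (13) for $v\ge d^{-1/2}$. For smaller $v$, the probability on the right of (13) is at least $c$, and the bound is trivial.

Set $\nu^+=\theta_\infty x+\delta_\infty/(1-\omega)$, and write $x_0=zx+\sqrt{1-z^2}\,\xi$. Then

$$P\Big(\sup_r|\langle x_0,\nu(r)\rangle|\ge1\Bigm|z\Big)\le C(\log m)^{3/2}\,P(x_0\text{ violates }\nu^+\mid z). \tag{14}$$

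If $|z|\theta_\infty<1$, this follows from (13) with $v\|\delta_\infty\|=(1-|z|\theta_\infty)/\sqrt{1-z^2}$. Otherwise the probability on the right is at least $1/2$.

The vector $\nu^+$ is regular. Indeed, passing to $\nu^+$ increases $\|\nu\|^2-1=d/t^2$ by $O(\omega/(th)^2)$, so $\log t$ decreases by $O(\omega/(h^2d))$. By (4), $\log Q(h)$ changes by $O(\omega)$, and so does $\log\sigma$.

*Step 4: the screened path is the full path.* Let $I=I_{s_+}$. By the proof of Theorem 1, with probability tending to one the problem restricted to $I$ has the unique dual solution $\nu_0$ at $\epsilon=0$, and $\nu_0$ is regular. Step 1 also applies to the projection path of this restricted problem. Stop that path when the length of its $\delta$ component would exceed $\Lambda\|\delta_\infty\|$.

The stopped path depends only on $x$, $I$ and $(x_j)_{j\in I}$. Condition on these. By (14) and Lemma 3, the probability that it reaches the boundary of a discarded constraint is at most

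$$\frac{C(\log m)^{3/2}\,\pi(\nu^+,s_+)}{1-s_+/n}\to0.$$

Suppose this does not happen, and that (12) holds for the full path. The restricted and full paths agree until the restricted path first reaches a discarded constraint. By (12), it cannot have been stopped before that time, so no such time exists. Every discarded constraint is therefore slack at every $\nu_\epsilon$, and $R_*\le|I|$. This proves (2) for $R_*$.

The bound for arbitrary $n$ follows from (2) when $L\ge2\ell$, and from $R_*\le n\le me^{2\ell}$ otherwise. If $\log n/\log m\to\infty$, then $\ell^2/L\to0$, which gives equality. ∎

### Theorem 3

Changing the signs of training observations does not affect $R$, so we may assume their law is symmetric. Let $\varphi$ be the density of the component of $x$ with respect to the uniform law on its sphere, multiplied by its mixture weight. Almost every $x$ is a Lebesgue point with $0<\varphi(x)<\infty$ and lies in no other subspace. Fix such an $x$. We compare the sample with $n'=\lfloor n\varphi(x)\rfloor$ uniform points on the same sphere, and $Q$ now refers to dimension $m'$.

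Fix $B>0$. Let $\mathcal C_n$ be the set of unit vectors within angle $\psi_n$ of $\pm x$, where $n'Q(\cos\psi_n)=B$. For large $n$, this set misses the other subspaces. The restrictions of the two samples to $\mathcal C_n$ are within $o(1)$ in total variation of Poisson processes. By the Lebesgue point property, the two intensities differ by $o(1)$ in $L^1$. So the samples can be coupled to agree on $\mathcal C_n$ with probability tending to one.

In the uniform sample write $\|\nu_0\|=1/\cos\psi$. By (11), every $\nu_\epsilon$ has norm at most $1/\cos\psi$ and satisfies $\langle x,\nu_\epsilon\rangle\ge1$. Hence every unit vector $z$ with $|\langle z,\nu_\epsilon\rangle|\ge1$ lies within angle $2\psi$ of $\pm x$. By Lemma 2, $n'Q(\cos\psi)$ is bounded in probability. Also $Q(\cos2\psi)\le2^{m'}Q(\cos\psi)$ for $\psi\le\pi/4$. It follows that $\limsup_nP(2\psi\ge\psi_n)\to0$ as $B\to\infty$.

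Suppose the coupling succeeds and $2\psi<\psi_n$. Then each optimal pair for the uniform sample satisfies (3) for the mixture sample, with every constraint outside $\mathcal C_n$ slack. The two samples therefore have the same solutions for all $\epsilon$. The points in $\mathcal C_n$ come first in both screening orders, so the values of $R$ agree. They are at most the number of uniform points in $\mathcal C_n$, which has mean $B$. Letting $n\to\infty$ and then $B\to\infty$, and applying Fatou's lemma in $x$, proves both claims. ∎

### Theorem 4

As in Bakhshi et al. (2024), the argument rests on moderate deviations. We use three standard facts.

- **(F1)** Let $W$ be a sum of independent centered variables, each bounded by $b$ in absolute value, with total variance 1. If $z\ge0$ and $(1+z)^3b\to0$, then $P(W>z)$ is asymptotic to the standard normal tail at $z$ (Feller, 1943).
- **(F2)** For a fresh adjacency vector $A$ of class $y$, any $\nu$, and either sign, $P(\pm\langle A-\mu_y,\nu\rangle\ge c\|\nu\|)\ge c$. This follows from the Paley–Zygmund inequality.
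- **(F3)** Given $n$ i.i.d. points and a class of sets of VC dimension $O(m)$, with probability at least $1-e^{-m}$ every set in the class that contains no sample point has probability at most $Cm\log n/n$ (Blumer et al., 1989).

Condition on the reference labels, $y_0$ and $A_0$. With probability tending to one, each block has size of order $m$ and $\|A_0-\Pi A_0-\mu_{y_0}\|\le\log m$. Assume this. Each block of $g$ then has norm of order 1, so

$$\kappa:=\langle g,\tilde x\rangle\asymp1,\qquad \|g\|_\infty+\|\tilde x\|_\infty\le Cm^{-1/2},\qquad \langle\mu_y,\tilde x\rangle=0.$$

Each norm $\|\cdot\|_y$ is within constant factors of $\|\cdot\|$, and $q_y\|\nu\|_y$ is the standard deviation of $\langle A,\nu\rangle$ in class $y$. Put $\tau=\sqrt{2\log(n/m)}\asymp\sqrt{\log n}$ and $\zeta=\tau^{-3/2}$.

Write $\hat q_j=\|A_j\|/\sqrt m$. After rescaling, the primal and dual problems are

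$$\min\Big\{\sum_j\hat q_j|\beta_j|:\ \sum_j\beta_jA_j=\frac{A_0}{\sqrt m}\Big\},\qquad \max\Big\{\frac{\langle A_0,\nu\rangle}{\sqrt m}:\ |\langle A_j,\nu\rangle|\le\hat q_j\text{ for all }j\ge1\Big\}.$$

All events used in Steps 1 and 2 have probability $1-o(1/n)$.

*Step 1: the optimal value.* By Hoeffding's inequality, $|\hat q_j-q_{y_j}|\le m^{-1/3}$ and $|\langle A_j,\tilde x\rangle|\le C\tau$ for all training vertices. By (F1) and a Chernoff bound, the set

$$T=\{j\ge1:|\langle A_j,\tilde x\rangle|>(1+\zeta)\tau q_{y_j}\}$$

has size at most $me^{-\sqrt\tau/2}$.

Let $Z=\Pi[A_1,\dots,A_n]$. Given the labels and a unit vector $\beta$, the vector $\sum_j\beta_j(A_j-\mu_{y_j})$ has independent subgaussian coordinates with variances of order 1. The projection $\Pi$ annihilates the means and has corank $K$. So $c\sqrt m\le\|Z\beta\|\le C\sqrt m$, except with probability $Ce^{-cm}$. A union bound over nets extends this to all unit vectors with at most $cm/\log n$ nonzero entries. Splitting an arbitrary $\beta$ into blocks of this size, in decreasing order of magnitude, gives

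$$\|\beta\|\le Cm^{-1/2}\big(\|Z\beta\|+\tau\|\beta\|_1\big).$$

A feasible $\beta$ has $Z\beta=g$ and $\kappa=\sum_j\beta_j\langle A_j,\tilde x\rangle$. Applying Cauchy–Schwarz on $T$, we get

$$\kappa\le(1+\zeta)\tau\sum_jq_{y_j}|\beta_j|+C\tau e^{-\sqrt\tau/4}(1+\tau\|\beta\|_1).$$

So the optimal value is at least $(1-\zeta-o(\zeta))\kappa/\tau$.

*Step 2: the dual optimum.* The violators of $\nu$ form a union of two half-spaces in the variable $A/\|A\|$. By (F3), a fresh vertex violates any dual feasible $\nu$ with probability at most $Cm\log n/n$. By (F2), every feasible $\nu$ then has $\|\nu\|+\max_y|\langle\mu_y,\nu\rangle|\le C$. In particular the dual is bounded, so the primal is feasible.

Let $\nu$ be optimal. Write $\nu=\nu'+\nu''$, where $\nu'$ keeps the $\lceil\sqrt m\rceil$ coordinates of largest magnitude. Then $\|\nu''\|_\infty\le Cm^{-1/4}$ and $\langle A_0,\nu\rangle/\sqrt m=\langle g,\nu''\rangle+O(m^{-1/4})$. Step 1 gives

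$$\tau\langle g,\nu''\rangle\ge(1-2\zeta)\kappa,\qquad\text{and hence}\qquad\tau\|\nu''\|_*\ge1-2\zeta. \tag{15}$$

We claim that for every class $y$,

$$|\langle\mu_y,\nu\rangle|+c\|\nu'\|+(1-\zeta)\tau q_y\|\nu''\|_y\le q_y+m^{-1/3}. \tag{16}$$

Suppose not. Apply (F2) to $\nu'$ and (F1) to $\nu''$, both in the direction of the sign of $\langle\mu_y,\nu\rangle$. The two sums are independent, so a fresh vertex violates $\nu$ with probability at least

$$c\tau^{-1}e^{-(1-\zeta)^2\tau^2/2}-e^{-cm^{1/3}}\ge(m/n)\,e^{\sqrt\tau/2}.$$

This contradicts the bound from (F3), and proves (16).

By (15) and (16), $\|\nu'\|\le C\zeta$ and $\tau\|\nu''\|_*\le1+2\zeta$. By (15), the midpoint of $\tau\nu''$ and $\tilde x$ has norm $\|\cdot\|_*$ at least $1-\zeta$. Apply the parallelogram law in a norm $\|\cdot\|_y$ that attains this maximum. It gives $\|\tau\nu''-\tilde x\|\le C\sqrt\zeta$. Since $\tau\zeta\to0$, we conclude that $\|\tau\nu-\tilde x\|=o(1)$.

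*Step 3: the support.* Apply Steps 1 and 2 with vertex $j$ removed, and choose a dual optimum $\nu^{(j)}$ without using $A_j$. By Hoeffding's inequality and a union bound, with probability tending to one

$$\max_j\big|\langle A_j-\mu_{y_j},\ \nu^{(j)}-\tilde x/\tau\rangle\big|=o(1).$$

If $|\langle A_j,\nu^{(j)}\rangle|<\hat q_j$, then $\nu^{(j)}$ is optimal for the full dual, and complementary slackness excludes $j$ from every solution. So by (16), any vertex $j$ in the support of a solution satisfies

$$|\langle A_j,\tilde x\rangle|\ge(1-o(1))\,\tau q_{y_j}\|\tilde x\|_{y_j}.$$

By (F1), the expected number of vertices that satisfy this inequality is $ne^{-(1-o(1))\tau^2/2}=m^{1+o(1)}$. They come first in the screening order of their classes, so Markov's inequality completes the proof.

Finally, each block of $g$ has inner product $O(\tau)$ with every training vector $A_j$, with probability tending to one. Changing the $K$ multipliers by $o(1)$ therefore changes every score by $o(\tau)$, which does not affect the count. ∎
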